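# Four complexity regimes of a nonmonotone adaptive trust region line search method

Claude

*Autonomous unpublished manuscript*

## Abstract

The trust region line search method of Wang, Ding and Qu scales its radius by a secant curvature estimate and has nonmonotone terms in both the numerator and the denominator of its ratio. We determine how its worst-case complexity depends on the nonmonotone weight $\eta$. We consider objectives with a fixed initial optimality gap bound and a fixed, sufficiently large Hessian bound. Subproblems are solved exactly, and the positive definite model matrices have bounded norms and condition numbers. As $\eta$ passes three explicit thresholds, the number of iterations needed to reach gradient norm $\epsilon$ is successively infinite, $\exp(\Theta(\epsilon^{-2}))$, $\Theta(\epsilon^{-4})$ and $\Theta(\epsilon^{-2})$. For the published parameters the thresholds are $0.25$, $0.70$ and $0.75$; for other parameters the exponential range may be empty. The lower bounds hold in one variable with the method's own BFGS update, and on convex functions of two variables with other admissible matrices. The first regime refutes the published global convergence theorem, and we prove a corrected version.

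**Keywords:** Unconstrained optimization; Trust region method; Nonmonotone ratio; Secant radius; Worst-case complexity

## 1 Introduction

We are concerned with the problem
$$\min_{x\in\mathbb R^n}f(x) \tag{1}$$
for a twice continuously differentiable $f$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A trust region method computes a trial step $d_k$ from
$$\min_{\|d\|\le\Delta_k} m_k(d)=g_k^Td+\tfrac12d^TB_kd. \tag{2}$$
It then compares the actual reduction $A_k=f_k-f(x_k+d_k)$ with the predicted reduction $P_k=-m_k(d_k)$.

In 1986, Grippo et al. [1] replaced $f_k$ in the acceptance test by $f_{l(k)}=\max\{f_{k-j}:0\le j\le\min\{k,N\}\}$. In 1998, Nocedal and Yuan [2] backtracked along a rejected step instead of solving (2) again. In 2006, Li [3] based the radius on a secant quotient. In 2012, Ahookhosh et al. [4] used the reference value
$$R_k=f_k+\eta_kD_k,\qquad D_k=f_{l(k)}-f_k .$$
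In 2020, Wang, Ding and Qu [5] combined these ideas. Their radius is
$$\Delta_k=\frac{c_k}{\ell_k}\|g_k\|,\qquad \ell_k=\frac{\|y_{k-1}\|}{\|s_{k-1}\|}. \tag{3}$$
The multiplier $c_k$ is adjusted by comparing two constants $\mu_1<\mu_2$ with the case $\theta=1$ of the ratio
$$\hat\rho_k=\frac{R_k-f(x_k+d_k)}{P_k+\theta D_k}=\frac{A_k+\eta_kD_k}{P_k+\theta D_k}. \tag{4}$$
We allow any $\theta\in[0,1]$, which includes the usual denominator $P_k$.

For $\theta=1$, the ratio is a weighted mean of $A_k/P_k$ and $\eta_k$. Even an exact model is therefore rated close to $\eta_k$ when the current reduction is small compared with recent ones. That rating changes the radius, which changes the next reduction. We ask what this feedback costs.

Bounds of order $\epsilon^{-2}$ are known for gradient-scaled radii [6] and for nonmonotone line searches [7]. In 2026, Rieussec and Bastin [8] obtained this bound, with the classical ratio and bounded matrices, for all radius rules satisfying a lower bound, a contraction condition and a bounded expansion condition. The radius (3) need not satisfy these conditions. Larger sharp bounds, including exponential ones, are known when $\|B_k\|$ is allowed to grow [9, 10]. To our knowledge, the complexity of (3)–(4) has not been studied.

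Let $\mathcal T(\epsilon)$ be the worst-case iteration count under Assumption 2.1 below, with weights $\eta_k\ge\eta$, and put
$$\eta_*=\theta\mu_2-\frac{1-\mu_2}{N}.$$
Table 1 gives the answer. Theorems 3.2 and 4.1 express its last three rows by one formula, with constants independent of $\eta$ and $\theta$.

**Table 1** Worst-case complexity under Assumption 2.1, for a sufficiently large Hessian bound $L$

| Range of $\eta$ | With the parameters of [5] | $\mathcal T(\epsilon)$ as $\epsilon\to0$ |
|---|---|---|
| $\eta<\theta\mu_1$ | $\eta<0.25$ | $\infty$ |
| $\theta\mu_1\le\eta\le\eta_*$ | $0.25\le\eta\le0.70$ | $\exp(\Theta(\epsilon^{-2}))$ |
| $\eta\ge\theta\mu_1$ and $\eta_*<\eta<\theta\mu_2$ | $0.70<\eta<0.75$ | $\Theta(\epsilon^{-4})$ |
| $\eta\ge\theta\mu_2$ | $\eta\ge0.75$ | $\Theta(\epsilon^{-2})$ |

The last three rows have a common explanation. About $\epsilon^{-2}$ rejected steps can make $c_k$ exponentially small, because a small $\ell_k$ keeps the radius large in the meantime. What matters next is how often the ratio lets $c_k$ grow again while the radius is small. In the worst case this happens never, once in about $\epsilon^{-2}$ steps, or at every step.

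Counting over windows of $N+1$ iterations follows [1, 7], and building slow examples by interpolation follows Cartis et al. [11]. Section 2 states the method, Sect. 3 proves convergence and the upper bound, Sect. 4 gives the matching examples, and Sect. 5 concludes.

## 2 The algorithm

The description in [5] leaves open the initial radius, the case $y_{k-1}=0$, the choice of memory length and the line search procedure. We take $\Delta_0=\|g_0\|$, set $\Delta_k=\infty$ if $\ell_k=0$, use the full memory $\min\{k,N\}$, and backtrack from the unit step.

**Algorithm 2.1**

- **Step 0.** Choose $x_0$, a positive definite $B_0$, an integer $N\ge1$, and constants $0<\mu_1<\mu_2<1$, $0<\beta_1<1<\beta_2$, $\sigma,\xi\in(0,1)$, $\theta\in[0,1]$ and $0\le\eta\le\bar\eta\le1$. Put $c_0=\ell_0=1$ and $k=0$.
- **Step 1.** Stop if $\|g_k\|\le\epsilon$.
- **Step 2.** Let $d_k$ be the exact solution of (2) with the radius (3).
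- **Step 3.** Choose $\eta_k\in[\eta,\bar\eta]$ and evaluate (4).
- **Step 4.** Put $c_{k+1}=\beta_1c_k$ if $\hat\rho_k<\mu_1$ (a *contraction*), $c_{k+1}=\beta_2c_k$ if $\hat\rho_k\ge\mu_2$ (an *expansion*), and $c_{k+1}=c_k$ otherwise.
- **Step 5.** If $\hat\rho_k\ge\mu_1$, put $s_k=d_k$. Otherwise put $s_k=\alpha_kd_k$, where $\alpha_k$ is the first of $1,\xi,\xi^2,\dots$ satisfying
$$f(x_k+\alpha d_k)\le R_k+\sigma\alpha g_k^Td_k. \tag{5}$$
- **Step 6.** Put $x_{k+1}=x_k+s_k$, choose a positive definite $B_{k+1}$, increase $k$ and return to Step 1.

In [5], $B_{k+1}=B_k$ when $y_k^Ts_k\le0$, and otherwise
$$B_{k+1}=B_k+\frac{z_kz_k^T}{z_k^Ts_k}-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k},\qquad z_k=y_k+\|g_k\|s_k . \tag{6}$$

**Assumption 2.1** The constants $L,M\ge1$ and $\Gamma>0$ are fixed.

- **H1.** $\|\nabla^2f\|\le L$ on $\mathbb R^n$, and $f_0-\inf f\le\Gamma$.
- **H2.** $\|B_k\|\le M$ and $\|B_k\|\,\|B_k^{-1}\|\le M$.

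We define $\mathcal T(\epsilon)$ as the supremum of those $T$ for which some run, on some function satisfying H1 in any dimension, satisfies H2 and $\|g_k\|>\epsilon$ for all $k<T$.

*Remark 2.1* The condition number bound is not assumed in [5]. It supplies the angle condition needed by the line search. For $n=1$, $B_0=1$ and the update (6), H2 holds automatically with $M=L+\sqrt{2L\Gamma}$. Indeed, an update gives $B_{k+1}=y_k/s_k+|g_k|$, and $f_k\le f_0$ implies $|g_k|\le\sqrt{2L\Gamma}$.

Multiplying out (4) gives, for $i=1,2$,
$$\hat\rho_k\ge\mu_i\iff A_k\ge\mu_iP_k+(\theta\mu_i-\eta_k)D_k. \tag{7}$$
Accordingly we define
$$a_i=\theta\mu_i-\eta,\qquad b=\frac{a_2}{1-\mu_2},\qquad \lambda=\inf\Big\{t\ge0:\ b\sum_{j=1}^Ne^{jt}\ge1\Big\}.$$
Thus $\lambda=0$ exactly when $\eta\le\eta_*$, and $\lambda=\infty$ exactly when $\eta\ge\theta\mu_2$. With $1/0=\infty$ and $1/\infty=0$, let
$$\Phi_C(\epsilon)=\min\Big\{\epsilon^{-2}+\frac{\epsilon^{-4}}{\lambda},\ \exp(C\epsilon^{-2})\Big\}.$$

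## 3 Convergence and complexity analysis

Assumption 2.1 is in force throughout this section. Put
$$w_k=\frac{\Delta_k}{\|g_k\|}=\frac{c_k}{\ell_k}\ge\frac{c_k}{L},\qquad \tau=\frac{1-\mu_2}{2(L+M)} .$$
Iteration $k$ is *short* if $w_k\le\tau$, and *long* otherwise.

**Lemma 3.1** *The trial step satisfies*
$$-g_k^Td_k\ge P_k\ge\tfrac12\min\{w_k,1/M\}\|g_k\|^2,\qquad -g_k^Td_k\ge\|g_k\|\|d_k\|/M .$$

*Proof* The first inequality holds because $B_k$ is positive definite. The second is the Cauchy decrease bound [12, Sect. 6.3]. For the third, $(B_k+\gamma I)d_k=-g_k$ for some $\gamma\ge0$ [12, Sect. 7.2], and $B_k+\gamma I$ has condition number at most $M$. □

**Lemma 3.2** *Let $\delta=\min\{\mu_1/2,\ \sigma/2,\ 2\sigma(1-\sigma)\xi/(LM^2)\}$. Then*
$$f_{k+1}\le R_k-\delta\min\{w_k,\tau\}\|g_k\|^2. \tag{8}$$
*In particular, $\{f_{l(k)}\}$ is nonincreasing.*

*Proof* If $\hat\rho_k\ge\mu_1$, then $R_k-f_{k+1}\ge\mu_1P_k$. If (5) holds with $\alpha=1$, then $R_k-f_{k+1}\ge\sigma P_k$. Both cases follow from Lemma 3.1.

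Otherwise (5) fails at $\alpha_k/\xi$. Since $R_k\ge f_k$, Taylor's bound gives
$$\frac{\alpha_k}{\xi}>\frac{2(1-\sigma)|g_k^Td_k|}{L\|d_k\|^2}.$$
By Lemma 3.1, $\sigma\alpha_k|g_k^Td_k|\ge\delta\|g_k\|^2$, which proves (8). The last assertion follows from $R_k\le f_{l(k)}$. □

**Lemma 3.3** *Suppose that $\eta\ge\theta\mu_1$ and iteration $k$ is short. Then it is not a contraction, and*
$$f_k-f_{k+1}=A_k\ge\tfrac12\mu_2w_k\|g_k\|^2. \tag{9}$$
*If it is not an expansion either, then $b>0$ and*
$$A_k<(1+w_k/\tau)\,bD_k. \tag{10}$$

*Proof* Taylor's bound and Lemma 3.1 give
$$|A_k-P_k|\le\tfrac12(L+M)\Delta_k^2\le vP_k,\qquad v=(L+M)w_k\le\tfrac12(1-\mu_2).$$
Hence $A_k\ge(1-v)P_k>\mu_2P_k$. By (7) the step is accepted, and (9) follows.

If there is no expansion, (7) gives $A_k<\mu_2P_k+a_2D_k$. Therefore
$$a_2D_k>\Big(1-\frac{\mu_2}{1-v}\Big)A_k\ge(1-\mu_2-v)A_k=(1-\mu_2)\Big(1-\frac{w_k}{2\tau}\Big)A_k .$$
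Now use $(1-t)^{-1}\le1+2t$ for $0\le t\le1/2$. □

**Lemma 3.4** *Let $I\subset\{0,\dots,T-1\}$ and $\gamma>0$. Suppose that $f_{k+1}\le f_{l(k)}-\gamma$ for $k\in I$, and $f_{k+1}\le f_k$ for all other $k<T$. Then $|I|\le(N+1)\Gamma/\gamma$.*

*Proof* Fix $k\in I$. Since $\{f_{l(j)}\}$ is nonincreasing, induction gives $f_j\le f_{l(k)}-\gamma$ for $k<j\le T$. Hence $f_{l(k')}\le f_{l(k)}-\gamma$ whenever $k+N+1\le k'\le T$. If a residue class modulo $N+1$ contains $r$ elements of $I$, some function value is therefore at most $f_0-r\gamma$. So $r\le\Gamma/\gamma$. □

**Theorem 3.1** (Global convergence) *Suppose that Assumption 2.1 holds, $\eta\ge\theta\mu_1$ and $\bar\eta<1$. Then every infinite run with zero stopping tolerance satisfies $g_k\to0$.*

*Proof* From $f_{j+1}\le R_j$ we get
$$f_{l(k)}-f_{j+1}\ge(1-\bar\eta)(f_{l(k)}-f_j),\qquad j\ge k.$$
Hence $f_{l(k)}-f_{l(k+N)}\ge(1-\bar\eta)^ND_k$. Since $\{f_{l(k)}\}$ converges, $D_k\to0$, and $\{f_k\}$ has the same limit.

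Fix $\epsilon>0$. By (8), every sufficiently late iteration with $\|g_k\|>\epsilon$ is short. If $\|g_k\|>\epsilon$ held for all large $k$, then $c_k$ would eventually be nondecreasing, and (9) would force $f_k\to-\infty$. So each large $k$ has a first index $k'\ge k$ with $\|g_{k'}\|\le\epsilon$. Applying (9) between these indices gives
$$\|g_k\|\le\epsilon+L\sum_{j=k}^{k'-1}\|s_j\|\le\epsilon+\frac{2L}{\mu_2\epsilon}(f_k-f_{k'}).$$
Thus $\limsup\|g_k\|\le\epsilon$. □

**Theorem 3.2** (Upper bound) *Suppose that Assumption 2.1 holds and $\eta\ge\theta\mu_1$. There is a constant $C$, independent of $n,\eta,\bar\eta$ and $\theta$, such that $\mathcal T(\epsilon)\le C\,\Phi_C(\epsilon)$ for $0<\epsilon\le1$.*

*Proof* Suppose that $\|g_k\|>\epsilon$ for $k<T$. By (8), (9) and Lemma 3.4, the number of long iterations is at most
$$U=\frac{(N+1)\Gamma}{\delta\tau\epsilon^2}.$$
Only long iterations can contract, so
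$$c_k\ge\beta_1^U,\qquad w_k\ge\beta_1^U/L. \tag{11}$$
Apply Lemma 3.4 again, with every index in $I$. By (8), (11) and $\tau L<1$, we obtain $T\le U\beta_1^{-U}$. This is the exponential bound.

Now let $\lambda>0$, and let $E$ be the number of short expansions. At the last of them,
$$\beta_2^{E-1}\beta_1^U\le c_k=w_k\ell_k\le\tau L<1,$$
so $E=O(\epsilon^{-2})$. If $\lambda=\infty$, every short iteration expands by Lemma 3.3, and $T\le U+E$.

It remains to treat $0<\lambda<\infty$, where $b\sum_{j=1}^N e^{j\lambda}=1$. The short iterations that do not expand form at most $U+E+1$ intervals of consecutive indices. Let $[k_0,k_1]$ be one of them. The function values decrease on it, so $D_k=\sum_{j=1}^NA_{k-j}$ for $k_0+N\le k\le k_1$. We claim that
$$A_k\le\Gamma\exp\Big(-\lambda(k-k_0-N+1)+\frac1\tau\sum_{i=k_0}^kw_i\Big),\qquad k_0\le k\le k_1. \tag{12}$$
For $k<k_0+N$ this follows from $A_k\le\Gamma$. For later $k$ it follows by induction from (10) and the equation for $\lambda$.

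Summing (9) gives $\sum_{i=k_0}^{k_1}w_i\le2\Gamma/(\mu_2\epsilon^2)$. Also, (9) and (11) give $A_{k_1}\ge\mu_2\beta_1^U\epsilon^2/(2L)$. Inserting both in (12), we find
$$\lambda(k_1-k_0+1-N)\le\log\frac{2L\Gamma}{\mu_2\epsilon^2}+U\log\frac1{\beta_1}+\frac{2\Gamma}{\mu_2\tau\epsilon^2}=O(\epsilon^{-2}).$$
Summing the interval lengths yields $T=O(\epsilon^{-2}+\epsilon^{-4}/\lambda)$. □

*Remark 3.1* Two safeguards restore the order $\epsilon^{-2}$.

First, if $c_k$ is kept above a positive constant, then (8) and Lemma 3.4 give $O(\epsilon^{-2})$ for all $\eta$ and $\theta$.

Second, let $\eta\ge\theta\mu_1$ and replace $\ell_k$ by $\max\{\ell_k,\ell_{\min}\}$, with $0<\ell_{\min}\le1$. A contraction then requires $c_k>\tau\ell_{\min}$, so $c_k$ is again bounded below. The two intermediate regimes therefore need both the ratio (4) and the unsafeguarded quotient in (3).

## 4 Worst-case examples

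In the constructions, $\eta_k=\eta$, $G_k=\|g_k\|$ and $0<\epsilon\le1$. We work in two settings.

- **(A)** $n=1$, $B_0=1$, and the matrices are generated by the rule (6) of [5].
- **(B)** $n=2$, $f$ is convex, and we choose matrices satisfying H2 with $M=8$.

Put $\varrho=\min\{1/4,1-\sigma\}$ and fix an integer $K\ge1$. Each run has two stages. The first consists of $2K$ iterations with $w_k\ge1$, for which we take
$$\ell_k=\min\{c_k,2^{-k}\varrho\},\qquad 1\le k<2K.$$
In the second stage, numbers $w_k\in(0,1]$ are prescribed in advance and realized by taking $\ell_k=c_k/w_k$. If there is no second stage, we take $\ell_{2K}=\varrho$.

**Lemma 4.1** *In either setting, such a run can be constructed and continued as long as*
$$\sum_{k\ge2K}\ell_k\le\varrho. \tag{13}$$
*It has the following properties.*

*(i) $2\epsilon\le G_k\le4\epsilon$, $\ G_{k+1}\le(1+\ell_{k+1})G_k$, and $0<f_k-f_{k+1}\le16\epsilon^2$.*

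*(ii) If $a_2\ge0$, then $c_{2K}\le\beta_1^K$.*

*(iii) For $k\ge2K$, we have $s_k=d_k$, $\|s_k\|=w_kG_k$, and*
$$P_k=(1-w_k/2)w_kG_k^2,\qquad (1-\ell_{k+1})w_kG_k^2\le A_k\le w_kG_k^2 .$$

*(iv) Suppose that the construction is finite, or that $\sum_{k\ge 2K} w_k<\infty$ and $\ell_{k+1}w_k^{-j}\to0$ for every $j$. Then the run is generated by a coercive $C^\infty$ function with*
$$\|\nabla^2f\|\le L_0,\qquad \inf f\ge\inf_kf_k-C_0\epsilon.$$
*The constants $L_0\ge1$ and $C_0$ depend only on $N,\xi,\beta_1,\beta_2$.*

*Proof* Note that $\sum_{k\ge1}\ell_k\le1/2$, and that $\ell_k\le1-\sigma$ for $k\ge1$.

*Setting (A).* Take $g_k=-G_k$, with $G_0=2\epsilon$ and $G_{k+1}=G_k+\ell_{k+1}s_k$. All steps will satisfy $0<s_k\le G_k$, so $G_k\le e^{1/2}G_0$. Since $y_ks_k<0$, every update is skipped and $B_k=1$. Thus $d_k=\min\{1,w_k\}G_k$. The multiplier $c_{k+1}$ does not depend on $g_{k+1}$, so it is known when $\ell_{k+1}$ is chosen.

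For even $k<2K$, prescribe
$$f(x_k+d_k)=f_{l(k)},\qquad f(x_k+\xi d_k)=f_k-\xi G_k^2 .$$
Then $\hat\rho_k\le0$, and (5) fails at $1$ and holds at $\xi$. So iteration $k$ contracts and $s_k=\xi G_k$. Assign the slope $-G_{k+1}$ to the rejected point.

For odd $k<2K$, prescribe
$$A_k=\min\{G_k^2,\ \mu_1P_k+\max\{a_1,0\}D_k\}.$$
The full step is taken: by (5) if the first term is the minimum, and by (7) otherwise. If $a_2\ge0$, then $A_k<\mu_2P_k+a_2D_k$, so there is no expansion. This proves (ii).

For $k\ge2K$, prescribe $A_k=G_kd_k$. Then (5) holds at $\alpha=1$, so the full step is taken whatever the ratio. This proves (i) and (iii).

It remains to interpolate. For even $k<2K$, the prescribed points are ordered as
$$x_k<x_{k+1}<x_k+G_k<x_{k+2},$$
with gaps between $2\min\{\xi,1-\xi\}\epsilon$ and $4\epsilon$. Fix a smooth $\varphi$ that equals $0$ near $0$ and $1$ near $1$. Between consecutive points $t$ and $t+h$, with values $u,u'$ and slopes $v,v'$, set
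$$f(t+rh)=u+vhr+\big[u'-u-vh+(v'-v)h(r-1)\big]\varphi(r),\qquad 0\le r\le1.$$
This matches the data and is affine near both ends. In the first stage $D_k\le16N\epsilon^2$, so the bracket is $O(\epsilon^2)$ and $f''=O(1)$. In the second stage the bracket is $\ell_{k+1}h^2(1-r)$, so
$$|f^{(j)}|\le C_j\ell_{k+1}\|s_k\|^{2-j},\qquad j\ge2. \tag{14}$$

*Setting (B).* Take $f(t,u)=\Psi(t)+\epsilon^2W(u/\epsilon)$. Here $W\ge0$ is a fixed smooth convex function with bounded second derivative, which vanishes on $[0,\xi]$ and satisfies $W(1),W(\xi-1)\ge16(N+1)$.

The iterates $x_k=(t_k,u_k)$ start at the origin and will satisfy $u_k\in\{0,\xi\epsilon\}$. Their gradients are $g_k=(-G_k,0)$, with $G_0=4\epsilon$ and $G_{k+1}=G_k-\ell_{k+1}\|s_k\|$. Since $\|s_k\|\le G_k$, we have $G_k\ge2\epsilon$ and $G_{k+1}\ge\sigma G_k$.

Fix a smooth probability density $\psi$ with compact support in $(0,1)$ and mean $1/2$. With $h_k=t_{k+1}-t_k$ and a parameter $\kappa_k\in[\beta_1/(2\beta_2),1/2]$, define
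$$\Psi''(t_k+rh_k)=\frac{G_k-G_{k+1}}{2\kappa_kh_k}\,\psi\Big(\frac{1-r}{2\kappa_k}\Big),\qquad 0\le r\le1.$$
Then $\Psi$ is convex, has the required slopes, and is affine near each $t_k$. Moreover,
$$\Psi(t_k)-\Psi(t_{k+1})=h_k\big(G_k-\kappa_k(G_k-G_{k+1})\big). \tag{15}$$

For $k<2K$, take $\kappa_k=1/2$, $r_k=2(-1)^k\epsilon/G_k\in[-1,1]$, and
$$B_k=\begin{pmatrix}2+r_k^2&-r_k\\-r_k&1\end{pmatrix}.$$
Its determinant is $2$ and its trace is at most $4$, so H2 holds with $M=8$. The unconstrained minimizer $d_k=(G_k/2,(-1)^k\epsilon)$ of the model lies in the trust region.

The second coordinate of the trial point is $\epsilon$ or $(\xi-1)\epsilon$. Convexity of $\Psi$ therefore gives
$$f(x_k+d_k)\ge f_k-G_k^2/2+16(N+1)\epsilon^2\ge f_{l(k)}.$$
So the iteration contracts and the unit step fails. At $\alpha=\xi$ the $W$ term vanishes, and (5) holds by (15) and $G_{k+1}\ge\sigma G_k$. This proves (ii).

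For $k\ge2K$, take $B_k=I$, so that $d_k=(w_kG_k,0)$. First prescribe
$$A_k=w_kG_k^2\Big(1-\frac{\beta_1c_kw_k}{2w_{k+1}}\Big).$$
This determines $c_{k+1}$ and hence $\ell_{k+1}$. Then choose $\kappa_k=\beta_1c_k/(2c_{k+1})$, for which (15) gives exactly this value of $A_k$. We have $A_k=(1-\kappa_k\ell_{k+1}w_k)w_kG_k^2$, so (5) holds at $\alpha=1$. This proves (i) and (iii). The function $\Psi''$ is uniformly bounded, and $\Psi$ satisfies (14) in the second stage.

*Completion.* We have built a function of one variable, $f$ or $\Psi$, on an interval. In the infinite case of (iv), this interval is bounded. At its right end the function and its slope have limits, and all higher derivatives tend to zero by (14).

Fix a smooth $\chi$ on $[0,\infty)$ with $\chi=0$ on $[0,1]$, $0\le\chi''\le1$, and $\chi''=1$ on $[2,\infty)$. Beyond each endpoint $t$, extend the function by its tangent line plus $\chi(|\cdot-t|)$. The result is smooth and coercive, and it is convex in setting (B). The endpoint slopes are at most $4\epsilon$ in absolute value, so the extension lowers the infimum by $O(\epsilon)$. Interpolation between the points lowers it by $O(\epsilon^2)$. This proves (iv). □

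**Theorem 4.1** (Lower bounds) *Let $L\ge L_0$ and $\Gamma>0$. The following statements hold in setting (A) for every $M\ge1$, and in setting (B) for every $M\ge8$, with coercive $C^\infty$ functions and runs satisfying Assumption 2.1.*

*(a) If $\eta<\theta\mu_1$, then for every sufficiently small $\epsilon$ there is an infinite run with $\|g_k\|\ge2\epsilon$ for all $k$. Its iterates converge to a nonstationary point.*

*(b) If $\eta\ge\theta\mu_1$, there are constants $C,\epsilon_0>0$, independent of $\eta$ and $\theta$, such that for every $\epsilon\le\epsilon_0$ some run needs at least $\Phi_{1/C}(\epsilon)/C$ iterations.*

*Proof* (a) Here $a_2\ge a_1>0$. Put $\vartheta=a_1/3$ and choose $J\ge2$ with $\beta_2\beta_1^{J-1}\le1/2$. Divide the second stage into blocks $p=1,2,\dots$ of $J$ iterations. At position $i=0,\dots,J-1$ of block $p$, prescribe
$$w_k=p^{-2}\vartheta^i.$$

We show by induction that every position $i\ge1$ contracts. As long as this holds, each completed block at least halves the multiplier. In block $p$ we then have
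$$c_k\le\beta_2\beta_1^K2^{1-p},\qquad \ell_k\le\beta_2\beta_1^K\vartheta^{-J}p^22^{1-p}. \tag{16}$$
Choose $K$, independently of $\epsilon$, so large that these bounds imply (13). At a position $i\ge1$, Lemma 4.1 and $\ell_k\le1/4$ give
$$A_k\le\vartheta\frac{(1+\ell_k)^2}{1-\ell_k}A_{k-1}\le a_1A_{k-1}\le a_1D_k .$$
By (7) the iteration contracts, which closes the induction.

The $w_k$ are summable, and (16) verifies the other condition in Lemma 4.1(iv). The iterates converge and the total decrease is $O(\epsilon^2)$. Thus H1 holds for small $\epsilon$.

(b) Take $K=\lfloor\Gamma/(64\epsilon^2)\rfloor$. The first stage lasts $2K$ iterations and decreases $f$ by at most $\Gamma/2$. This settles the case $\lambda=\infty$.

For $\lambda<\infty$ we have $a_2>0$. Put
$$\nu=\beta_1^{K/8},\quad \Lambda=\log\frac1\nu,\quad \zeta=\lambda+\nu,\quad J=\Big\lfloor\frac\Lambda\zeta\Big\rfloor,\quad Q=\Big\lfloor\frac{\Lambda}{N\log\beta_2}\Big\rfloor .$$
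The second stage has $Q$ blocks of $J$ iterations, and is absent if $J=0$. At position $i=0,\dots,J-1$ of each block, prescribe
$$w_k=\nu^2e^{-i\zeta}\in[\nu^3,\nu^2].$$
At the final iterate take $w_k=\nu^2$. All requirements below that $\epsilon$ be small are independent of $\eta$ and $\theta$.

We show by induction that no position $i\ge N$ expands. As long as this holds,
$$c_k\le\nu^8\beta_2^{NQ}\le\nu^7,\qquad \ell_k\le\nu^4.$$
Since $QJ=O(\Lambda^2/\nu)$, condition (13) holds for small $\epsilon$. At a position $i\ge N$ we have $D_k=\sum_{j=1}^NA_{k-j}$. Lemma 4.1 gives, for small $\epsilon$,
$$A_{k-j}\ge\frac{1-\nu^4}{(1+\nu^4)^{2j}}\,e^{j\zeta}w_kG_k^2\ge\Big(1+\frac\nu2\Big)e^{j\lambda}w_kG_k^2 .$$
Using $b\sum_{j=1}^N e^{j\lambda}\ge1$ and $\nu<1-\mu_2$, we obtain
$$A_k-\mu_2P_k\le\Big(1-\mu_2+\frac{\nu^2}2\Big)w_kG_k^2<(1-\mu_2)\Big(1+\frac\nu2\Big)w_kG_k^2\le a_2D_k .$$
By (7) there is no expansion, which closes the induction.

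The second stage decreases $f$ by at most $16\epsilon^2QJ\nu^2=o(1)$, so H1 holds for small $\epsilon$. The run has at least $2K+QJ$ iterations. Both $Q$ and $\Lambda$ have order $K$, and $QJ\ge Q\Lambda/\zeta-Q$. The iteration count is therefore at least a constant multiple of
$$K+\frac{K^2}{\lambda+\nu}\ge K+\frac12\min\Big\{\frac{K^2}{\lambda},\ \beta_1^{-K/8}\Big\}.$$
This proves (b). □

Theorems 3.2 and 4.1 establish Table 1. The examples of part (a) in setting (A) have bounded level sets and $B_k=1$, so they satisfy the assumptions of [5] and contradict its Theorem 3.1. The gap is in Lemma 3.4 of [5], whose proof drops the term $R_k-f_{l(k)}=-(1-\eta_k)D_k$ from inside an absolute value.

Failure also occurs on a quadratic.

**Example 4.1** Use the update (6) and the parameters of [5]: $\theta=1$, $\mu_1=1/4$, $\mu_2=3/4$, $\beta_1=1/4$, $\beta_2=3/2$ and $N=5$. The values of $\eta_k$ and $\sigma$ are not reported there; take any $\eta_k\le1/5$ and $\sigma\le3/4$. Let $f(x)=0.45x^2$ and $x_0=B_0=1$.

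The first step gives $x_1=0.1$, $A_0=0.4455$, $c_1=1.5$ and $B_1=1.8$. The next has $d_1=-0.05$ and $A_1=0.003375<D_1/20$. By (7) it contracts, and (5) accepts the unit step. Hence $x_2=0.05$ and $c_2=3/8$.

We show by induction that every later iteration contracts. For $k\ge2$ we have $B_k=0.9(1+x_{k-1})$ and $c_k\le3/8$. The step is therefore $d_k=-c_kx_k$, it satisfies (5) at $\alpha=1$, and
$$A_k=0.45x_k^2c_k(2-c_k).$$
Direct calculation gives $A_1\le A_0/4$ and $A_2\le A_1/4$. After a contraction at $k\ge2$,
$$\frac{A_{k+1}}{A_k}=\frac{(1-c_k)^2(2-c_k/4)}{4(2-c_k)}\le\frac14 .$$
Thus $D_k\ge A_{k-1}+A_{k-2}\ge20A_k$, and (7) forces a contraction. Consequently
$$\lim_{k\to\infty}x_k=0.05\prod_{j\ge0}\Big(1-\frac38\,4^{-j}\Big)\ge0.025,$$
although the minimizer is $0$.

## 5 Conclusions

Under Assumption 2.1, with $L$ sufficiently large, the method reaches every positive gradient tolerance on all admissible problems exactly when $\eta\ge\theta\mu_1$. It has complexity $O(\epsilon^{-2})$ exactly when $\eta\ge\theta\mu_2$. Between these thresholds, the exponent $\lambda$ governs the passage from exponential complexity to order $\epsilon^{-4}$. A positive lower bound on the multiplier restores order $\epsilon^{-2}$ for every weight.

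The upper bounds assume H2, which we have not derived from the update (6) when $n\ge2$. The convex examples use matrices other than those of (6), and the functions in Theorem 4.1 depend on $\epsilon$. Whether the intermediate regimes occur on convex functions with the update (6) remains open.
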